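# Orientation Optimization in Transverse Electromagnetic Scattering Needs No Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal local orientation of a lossless anisotropic material in a planar scattering problem is studied. Design problems in the leading coefficient are expected to have no solution unless they are regularized or relaxed. It is shown that the orientation problem for one incident wave is an exception, at every frequency and for every degree of anisotropy. The objective may be any smooth functional of the field outside the design domain whose design gradient never vanishes, for instance the extinction of a coated absorbing particle. Optimal orientation fields exist, they are real analytic on an open set of full measure, and every minimizing sequence has a strongly convergent subsequence. The same compactness holds for asymptotically stationary sequences, which gives convergence in function space for a sequential global programming scheme. Further consequences are an exact relaxation for finitely many angles and a bang-bang principle for far-field values. An example shows that compactness fails for two incident waves.

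## 1. Introduction

The design of a material which enters the leading part of an elliptic equation is a standard example of an ill-posed optimization problem. Minimizing sequences tend to oscillate, and their limits are composites outside the admissible set [11, 3]. The same difficulty is expected in optimal orientation problems [15]. For one anisotropic conductor rotated in the plane, the possible composites, called polycrystals, were determined in [9]. Unrelaxed solutions of design problems are known mainly for energy objectives or in symmetric situations. Recent work on general objectives passes to a relaxed problem [5], adds a regularization [1], or derives optimality conditions and leaves existence aside [19].

Semmler, Pflug and Stingl [17] introduced sequential global programming (SGP), in which separable models are minimized globally over a non-convex set of materials. Their first application is a cloak for an absorbing particle, made by orienting a single lossless material and illuminated by one plane wave. They add a filter term, point out that such a term does not generally ensure existence in infinite dimensions, and analyze their algorithm on a fixed mesh. They ask for a study of the limit points and for a comparison with general purpose methods. Later work has developed more accurate separable models for discretized problems [6, 13].

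In this paper we show that the continuous problem behind this application is well posed with no regularization at all. For one incident wave and a general class of objectives we prove the following.

- Optimal orientation fields exist, and no design containing a proper composite is optimal. Minimizing sequences are precompact in $L^2$ (Theorem 4.4).
- Every sequence along which the gain of a suitable SGP subproblem tends to zero is precompact in $L^2$ (Theorem 4.3). Stationarity with respect to the rotation angle gives no such compactness (Proposition 4.7).
- All limit points are orientation fields which are real analytic on an open set of full measure (Theorem 4.6).

No symmetry, smallness or genericity is assumed. We are not aware of an earlier result of this kind for a scattering problem with a non-convex set of leading coefficients.

The proofs use isothermal coordinates, whose relevance to planar homogenization is known from [18, 14]. In these coordinates the derivative of the objective along polycrystals is a quadratic differential $\phi$, and a composite can be stationary only where $\phi=0$. In static problems $\phi$ is holomorphic. This is the classical reason why extremal quasiconformal maps have dilatation of constant modulus, see [16]. For the Helmholtz equation $\phi$ is not holomorphic, and that argument is lost. Instead, where $\phi$ vanishes, state and adjoint state satisfy the equations of a minimal surface in a quadric, as the eigenfunctions of an extremal metric do [12]. The new observation is that the position vector and the two tangent vectors of such a surface span a definite three-dimensional space, whereas one complex wave only supplies a form of signature $(2,2)$. What remains is a degenerate case, which unique continuation excludes.

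Section 2 contains the state equation and the analytic tools. In Section 3 the optimization problem is stated and it is proved that $\phi\ne0$ almost everywhere. Section 4 introduces the algorithm and establishes compactness, existence and regularity. Section 5 treats cloaking, finitely many angles, prescribed far-field values and the counterexample for two waves.

We identify $\mathbb R^2$ with $\mathbb C$ and write $\partial=\frac12(\partial_1-i\partial_2)$ and $\bar\partial=\frac12(\partial_1+i\partial_2)$. The dot product is bilinear, $\langle A,A'\rangle=\operatorname{tr}(A^TA')$ for real matrices, and $\mathbb D(z,r)$ is an open disk. The letters $c,C$ denote positive constants.

## 2. Prerequisites

### 2.1. The state equation

Fix $0<\alpha<\beta$ and put
$$\sigma=\sqrt{\alpha\beta},\qquad K=\sqrt{\beta/\alpha},\qquad k=\frac{K-1}{K+1}.$$
Within the real symmetric $2\times2$ tensors define
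$$\mathcal G=\{R\operatorname{diag}(\beta,\alpha)R^T\mid R\in SO(2)\},\qquad \hat{\mathcal G}=\{Y\mid \det Y=\sigma^2,\ \alpha I\le Y\le\beta I\}.$$
The second set consists of the polycrystals of the first [9].

Let $\Omega$ be an open disk which contains the closures of two disjoint open sets $\Omega_D$ and $\Omega_P$. The design domain $\Omega_D$ is nonempty and connected. The particle $\Omega_P$ is Lipschitz or empty, and $\mathbb R^2\setminus\overline{\Omega_P}$ is connected. It carries a bounded complex symmetric tensor field $B_P$ with $\operatorname{Im}B_P\le-c_PI$, where $c_P>0$.

We denote by $\mathrm G$ and $\hat{\mathrm G}$ the sets of measurable maps from $\Omega_D$ to $\mathcal G$ and $\hat{\mathcal G}$. Their elements are called *orientation fields* and *relaxed designs*, respectively. For $B\in\hat{\mathrm G}$, the inverse permittivity $B_\Omega$ equals $B$ in $\Omega_D$, $B_P$ in $\Omega_P$ and $I$ elsewhere.

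Let $\omega>0$ and let $u_I\not\equiv0$ solve $\Delta u_I+\omega^2u_I=0$ in $\mathbb R^2$. The total magnetic field $u=u_B$ satisfies
$$\operatorname{div}(B_\Omega\nabla u)+\omega^2u=0,\tag{2.1}$$
and $u-u_I$ is outgoing. In place of the perfectly matched layer of [17] we use the exact outgoing Dirichlet-to-Neumann map $\Lambda$ on $\partial\Omega$. With $V=H^1(\Omega,\mathbb C)$, the weak form is
$$a(B;u,\psi):=\int_\Omega \big(B_\Omega\nabla u\cdot\nabla\psi-\omega^2u\psi\big)-\int_{\partial\Omega}(\Lambda u)\psi=\int_{\partial\Omega}(\partial_nu_I-\Lambda u_I)\psi\qquad\forall\psi\in V.$$
The form $a$ is symmetric, and $S(B):V\to V'$ denotes its operator. As is well known, $\int_{\partial\Omega}(\Lambda v)\bar v$ has nonpositive real part, and its imaginary part is positive unless $v=0$ on $\partial\Omega$. Choosing $\vartheta\in(0,\pi/2)$ with $c_P\sin\vartheta>\|B_P\|_\infty\cos\vartheta$, we get, uniformly in $B\in\hat{\mathrm G}$,
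$$\operatorname{Re}\Big[e^{i\vartheta}\big(a(B;v,\bar v)+(1+\omega^2)\|v\|_{L^2}^2\big)\Big]\ge c\|v\|_V^2.\tag{2.2}$$

### 2.2. Isothermal coordinates

Let $\mathcal F$ be the set of $K$-quasiconformal homeomorphisms of $\mathbb C$ which fix $0$ and $1$, with the topology of locally uniform convergence. Each $f\in\mathcal F$ solves a Beltrami equation $\bar\partial f=\mu_f\,\partial f$ with $|\mu_f|\le k$. We use the following facts, see [4, Chapters 3, 5 and 15].

- **(Q1)** Every measurable $\mu$ with $|\mu|\le k$ equals $\mu_f$ for a unique $f\in\mathcal F$. Convergence of the coefficients almost everywhere implies convergence in $\mathcal F$.
- **(Q2)** $\mathcal F$ is compact, and inversion maps it continuously to itself. It is bounded in $W^{1,2q}_{\rm loc}$ for some $q>1$. If $f_n\to f$ in $\mathcal F$, then $Df_n\rightharpoonup Df$ in $L^{2q}_{\rm loc}$ and $\det Df_n\rightharpoonup\det Df$ in $L^q_{\rm loc}$.
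- **(Q3)** Quasiconformal maps preserve null sets and $H^1_{\rm loc}$, and the chain rule and the change of variables formula hold. Every nonconstant $H^1_{\rm loc}$ solution of a Beltrami equation with $\|\mu\|_\infty<1$ on a domain has positive Jacobian almost everywhere.
- **(Q4)** If $\mu_f\in C^{m,\gamma}_{\rm loc}$ on an open set, with $m\ge0$ and $0<\gamma<1$, then $f\in C^{m+1,\gamma}_{\rm loc}$ and $\det Df>0$ there.

**Definition 2.1 (chart).** We call $f\in\mathcal F$ a chart of $B\in\hat{\mathrm G}$ if
$$B\circ f=\sigma\,\frac{Df\,Df^T}{\det Df}\qquad\text{a.e. in }\Omega_f:=f^{-1}(\Omega_D).\tag{2.3}$$

Every $f\in\mathcal F$ is a chart of exactly one relaxed design. This design lies in $\mathrm G$ if and only if $|\mu_f|=k$ a.e. in $\Omega_f$. Conversely, for given $B$, condition (2.3) is a Beltrami equation for $f^{-1}$. Hence every relaxed design has a chart by (Q1).

The next lemma is a form of the known link between quasiconformal convergence and homogenization [18]. Put $q_0=2q/(q+1)>1$.

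**Lemma 2.2.** *Let $f_n\to f$ in $\mathcal F$ be charts of $B_n$ and $B$. Let $v_n\rightharpoonup v$ in $V$, with $g_n=\operatorname{div}(B_n\nabla v_n)$ bounded in $L^2(\Omega_D)$. Then*
$$\sigma\Delta(v_n\circ f_n)=(g_n\circ f_n)\det Df_n\quad\text{in }\Omega_{f_n}.\tag{2.4}$$
*Moreover $v_n\circ f_n\to v\circ f$ weakly in $W^{2,q_0}_{\rm loc}(\Omega_f)$ and strongly in $H^1_{\rm loc}(\Omega_f)$, and $B_n\nabla v_n\rightharpoonup B\nabla v$ in $L^2(\Omega_D)$.*

*Proof.* By (2.3), $\int B_n\nabla v_n\cdot\nabla\psi=\sigma\int\nabla(v_n\circ f_n)\cdot\nabla(\psi\circ f_n)$ for $\psi\in H^1$ with compact support in $\Omega_D$. This gives (2.4).

The right-hand side of (2.4) is the product of $(g_n\circ f_n)\sqrt{\det Df_n}$, which is bounded in $L^2$, and $\sqrt{\det Df_n}$, which is bounded in $L^{2q}$. It is therefore bounded in $L^{q_0}$. Also $\int_{\Omega_{f_n}}|v_n\circ f_n|=\int_{\Omega_D}|v_n|\det Df_n^{-1}$ is bounded, by (Q2) and the Sobolev embedding.

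Each compact subset of $\Omega_f$ lies in $\Omega_{f_n}$ for large $n$. By interior elliptic estimates, $v_n\circ f_n$ is bounded in $W^{2,q_0}_{\rm loc}(\Omega_f)$. It is thus precompact in $H^1_{\rm loc}$ and for locally uniform convergence. Composition with $f_n^{-1}$ identifies the limit as $v\circ f$. Finally, for $\Psi\in C_c(\Omega_D,\mathbb R^2)$,
$$\int B_n\nabla v_n\cdot\Psi=\sigma\int Df_n\nabla(v_n\circ f_n)\cdot(\Psi\circ f_n).$$
The three factors converge weakly in $L^2$, strongly in $L^2$ and uniformly. The limit is $\int B\nabla v\cdot\Psi$. ∎

### 2.3. Unique continuation and solvability

We recall a classical planar argument, compare [2].

**Lemma 2.3.** *Let $v,v'$ be real weak solutions of $\operatorname{div}(A\nabla v)+\omega^2v=0$ on a planar domain, where $A$ is real, symmetric, bounded and uniformly positive.*

*a) If $v=0$ on a set of positive measure, then $v\equiv0$.*

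*b) If $v\nabla v'-v'\nabla v=0$ on a set of positive measure, then $v$ and $v'$ are linearly dependent.*

*Proof.* Solutions are continuous. Suppose that a solution $v_0$ has no zero on a disk. The quotient $g$ of any solution by $v_0$ satisfies $\operatorname{div}(v_0^2A\nabla g)=0$ there. If $\tilde g$ is its stream function, then $g+i\tilde g$ locally solves a uniformly elliptic Beltrami equation. By (Q3), either $g$ is constant or $\nabla g\ne0$ a.e. on the disk.

a) On any sufficiently small disk the solution $v_0$ with boundary value $1$ exists and satisfies $v_0\ge1$. Since $\nabla(v/v_0)=0$ a.e. on $\{v=0\}$, either $v\equiv0$ or $v\ne0$ a.e. on that disk. Connectedness gives the claim.

b) We may assume $v\not\equiv0$. By a) there is a disk without zeros of $v$ which meets the given set in positive measure. There $v'/v$ equals a constant $\lambda$. Now apply a) to $v'-\lambda v$. ∎

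**Lemma 2.4.** *The operators $S(B)$, $B\in\hat{\mathrm G}$, have uniformly bounded inverses. Let $f_n\to f$ be charts of $B_n$ and $B$, and let $\ell_n\to\ell$ in $V'$ vanish on $C_c^\infty(\Omega_D)$. Then $v_n=S(B_n)^{-1}\ell_n$ converges weakly to $v=S(B)^{-1}\ell$, and $v_n\circ f_n\to v\circ f$ in $H^1_{\rm loc}(\Omega_f)$.*

*Proof.* By (2.2), $S(B)$ is Fredholm of index zero. Let $S(B)v=0$. From $\operatorname{Im}a(B;v,\bar v)=0$ we get $v=0$ on $\partial\Omega$ and $\nabla v=0$ in $\Omega_P$. The equation then gives $v=0$ in $\Omega_P$. The extension of $v$ by zero solves (2.1) in $\mathbb R^2\setminus\overline{\Omega_P}$, so $v=0$ by Lemma 2.3.

Suppose that $\|v_n\|_V=1$ and $S(B_n)v_n\to0$. We may assume that $v_n\rightharpoonup v$ and that charts of $B_n$ converge to a chart of some $B$. By (2.2),
$$y_n=(S(B_n)+1+\omega^2)^{-1}S(B_n)v_n\to0\quad\text{in }V.$$
Since $S(B_n)(v_n-y_n)=(1+\omega^2)y_n$, Lemma 2.2 applies to $v_n-y_n$ and gives $S(B)v=0$. Hence $v_n\to0$ in $L^2$, and then in $V$ by (2.2). This contradiction proves the uniform bound. The remaining assertions follow from this bound and Lemma 2.2. ∎

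## 3. The orientation optimization problem

Let $T$ be a compact linear map from $V$ to a complex Hilbert space $Z$ which vanishes on $C_c^\infty(\Omega_D)$. Examples are the far field, the trace on a curve outside $\Omega_D$, and the restriction to $L^2(\Omega_P)$. Let $\Phi:Z\to\mathbb R$ be differentiable in the real sense, with a derivative that is Lipschitz on bounded sets. We consider
$$\min_{B\in\mathrm G}\ J(B),\qquad J(B):=\Phi(Tu_B).\tag{P}$$
There is no regularization term.

### 3.1. Derivative of the objective

For $B\in\hat{\mathrm G}$ write $\Phi'(Tu_B)[T\psi]=\operatorname{Re}\ell_B(\psi)$ with $\ell_B$ complex linear. The adjoint state $p_B=-S(B)^{-1}\ell_B$ solves (2.1) in $\Omega_D$. We write $u_B=u_1+iu_2$ and $p_B=p_1-ip_2$ with real functions, and define the gradient
$$M_B=\operatorname{sym}(\nabla u_1\otimes\nabla p_1+\nabla u_2\otimes\nabla p_2)\in L^1(\Omega_D).$$
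In a chart $f$ of $B$ we put $U_j=u_j\circ f$, $P_j=p_j\circ f$ and
$$\phi=\phi_f:=\partial U_1\,\partial P_1+\partial U_2\,\partial P_2\in L^1(\Omega_f).$$
For $\nu\in\mathbb C$ let $N_\nu$ be the symmetric traceless matrix of the map $\xi\mapsto\nu\bar\xi$. The chain rule gives
$$\langle Df^T(M_B\circ f)Df,N_\nu\rangle=\sum_jN_\nu\nabla U_j\cdot\nabla P_j=4\operatorname{Re}(\nu\phi).\tag{3.1}$$

**Lemma 3.1.** *a) Uniformly in $B,B'\in\hat{\mathrm G}$,*
$$\Big|J(B')-J(B)-\int_{\Omega_D}\langle M_B,B'-B\rangle\Big|\le C\|B'-B\|_\infty^2.\tag{3.2}$$

*b) $J(B)$ and $M_B\in L^1$ are bounded on $\hat{\mathrm G}$ and continuous with respect to $L^2$-convergence of $B$.*

*c) If $f_n\to f$ are charts of $B_n$ and $B$, then $J(B_n)\to J(B)$ and $\phi_{f_n}\to\phi_f$ in $L^1_{\rm loc}(\Omega_f)$.*

*Proof.* With $u=u_B$ and $u'=u_{B'}$ we have $a(B';u'-u,\psi)=-\int(B'-B)\nabla u\cdot\nabla\psi$. Lemma 2.4 gives
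$$\|u'-u\|_V\le C\|(B'-B)\nabla u\|_{L^2}.$$
Together with the same argument for $p$, this proves b). Further,
$$J(B')-J(B)=\operatorname{Re}\ell_B(u'-u)+O(\|u'-u\|_V^2),\qquad \ell_B(u'-u)=\int(B'-B)\nabla u'\cdot\nabla p_B.$$
Replacing $u'$ by $u$ in the last integral proves a). In c), Lemma 2.4 and the compactness of $T$ give $Tu_{B_n}\to Tu_B$. Hence $\ell_{B_n}\to\ell_B$, and Lemma 2.4 also applies to the adjoint states. ∎

**Assumption 3.2 (regular objective).** For every $B\in\hat{\mathrm G}$, the gradient $M_B$ is not the zero element of $L^1(\Omega_D)$.

This only excludes designs which are critical under all real variations of the material. Some such condition is necessary, since a tracking objective whose target is produced by a composite is minimized by that composite. The assumption is verified for the cloaking problem in Section 5.1.

### 3.2. Non-degeneracy

All later results rest on the following theorem.

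**Theorem 3.3.** *Let $f$ be a chart of $B\in\hat{\mathrm G}$, and suppose that $\phi_f$ vanishes on a set of positive measure. Then $M_B=0$ a.e. in $\Omega_D$. Moreover, on $\Omega_D$, either $p_B=0$, or $u_B$ is a constant multiple of $\overline{u_B}$ or of $\overline{p_B}$.*

*In particular, for a regular objective, $\phi_f\ne0$ a.e. in $\Omega_f$ for every $f\in\mathcal F$.*

*Proof.* By Lemma 2.2, the map $X=(U_1,U_2,P_1,P_2)$ lies in $W^{2,q_0}_{\rm loc}(\Omega_f,\mathbb R^4)$ and satisfies
$$\Delta X=-\rho X,\qquad\rho=\omega^2\sigma^{-1}\det Df>0\ \text{ a.e.}\tag{3.3}$$
Let $[\cdot,\cdot]$ be the symmetric bilinear form with $[X,X]=U_1P_1+U_2P_2$. It has signature $(2,2)$, and $\phi=[\partial X,\partial X]$.

The functions $X$ and $\nabla X$ are locally absolutely continuous on almost all lines parallel to the axes. Thus products of their components have partial derivatives a.e., these obey the product rule, and they vanish a.e. on the zero set of the function being differentiated. Almost everywhere on $E=\{\phi=0\}$ we therefore have
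$$0=\bar\partial\phi=\tfrac12[\Delta X,\partial X]=-\tfrac\rho2[X,\partial X].$$
So $[X,\partial X]=0$ a.e. on $E$. A second differentiation gives, a.e. on $E$,
$$0=\bar\partial[X,\partial X]=[\bar\partial X,\partial X]-\tfrac\rho4[X,X].$$
In real terms, these identities and $\phi=0$ say that the Gram matrix of $X,\partial_1X,\partial_2X$ is
$$[X,X]\operatorname{diag}(1,\rho/2,\rho/2).$$
If $[X,X]\ne0$, the form is definite on a three-dimensional subspace. This is impossible in signature $(2,2)$. Hence the Gram matrix is zero a.e. on $E$.

To a function $v$ and a point $z$ we associate the jet $\xi_0v(z)+\xi_1\partial_1v(z)+\xi_2\partial_2v(z)$, which is a linear form in $\xi\in\mathbb R^3$. By Lemma 2.3 and (Q3), almost every $z\in\Omega_f$ has two properties:

- a component of $X$ whose jet at $z$ is zero vanishes identically;
- two components whose jets at $z$ are linearly dependent are linearly dependent functions.

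Fix such a point $z\in E$ at which the Gram matrix is zero. The jets $a_j$ of $U_j$ and $b_j$ of $P_j$ then satisfy the polynomial identity
$$a_1b_1=-a_2b_2.$$

If both sides are zero, then one of $u_1,p_1$ and one of $u_2,p_2$ vanish on $\Omega_D$. Hence $M_B=0$, and either $p_B=0$ or $u_B=\pm\overline{u_B}$.

Otherwise, unique factorization gives a real $\lambda\ne0$ with $(a_2,b_1)=(\lambda a_1,-\lambda b_2)$ or $(b_2,b_1)=(\lambda a_1,-\lambda a_2)$. By the choice of $z$, the same relations hold for the functions:
$$(u_2,p_1)=(\lambda u_1,-\lambda p_2)\qquad\text{or}\qquad(p_2,p_1)=(\lambda u_1,-\lambda u_2).$$
In both cases $M_B=0$. In the first case $u_B=(1+i\lambda)u_1$ is a multiple of $\overline{u_B}$. In the second, $\overline{p_B}=i\lambda u_B$. ∎

**Proposition 3.4.** *Let $\Omega_P\ne\emptyset$, and let $T$ vanish on $C_c^\infty(\Omega_0)$ for a disk $\Omega_0\subset\Omega$ containing $\overline{\Omega_D\cup\Omega_P}$. Then $u_B\not\equiv0$ in $\Omega_0$. If also $p_B\not\equiv0$ in $\Omega_0$, then $M_B\ne0$.*

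*Proof.* If $u_B=0$ in $\Omega_0$, then $u_B=0$ in $\Omega$ by analyticity. The entire solution $u_I$ would then be outgoing, and hence zero.

Let $\zeta\in C_c^\infty(\Omega_0)$ be real and equal to $1$ near $\overline{\Omega_D\cup\Omega_P}$. For a solution $v$ of (2.1) in $\Omega_0$, testing with $\zeta\bar v$ gives
$$W^{\rm abs}(v):=\operatorname{Im}\int\bar v\,\nabla v\cdot\nabla\zeta=-\int_{\Omega_P}(\operatorname{Im}B_P)\nabla v\cdot\nabla\bar v\ge0.$$
In case of equality $\nabla v$, and hence $v$, vanishes in $\Omega_P$. Then $v$ also solves (2.1) with $B_P$ replaced by $I$, so $v\equiv0$ by Lemma 2.3. Thus $W^{\rm abs}(u_B)>0$ and $W^{\rm abs}(p_B)>0$.

If $M_B=0$, then $\phi=0$ by (3.1), so one of the relations in Theorem 3.3 holds. By Lemma 2.3 it extends to the connected set $\Omega_0\setminus\overline{\Omega_P}$. Since $W^{\rm abs}(\lambda\bar v)=-|\lambda|^2W^{\rm abs}(v)$, each of the three relations contradicts the strict inequalities. ∎

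## 4. Optimization algorithm

Assumption 3.2 is in force throughout this section.

### 4.1. Hyperbolic approximation and solution of the subproblem

**Definition 4.1 (model and gain).** For $B\in\hat{\mathrm G}$, $x\in\Omega_D$ and $Y\in\hat{\mathcal G}$ let
$$m_B(x,Y)=2\big\langle M_B,\ B-2B(B+Y)^{-1}B\big\rangle(x),\qquad\chi(B)=-\int_{\Omega_D}\min_{Y\in\mathcal G}m_B(x,Y)\,dx.$$
We call $B$ *stationary* if $\chi(B)=0$.

The model agrees with $\langle M_B,Y-B\rangle$ to first order at $Y=B(x)$. It is a hyperbolic approximation as in [17], with the single asymptote $-B(x)$ applied to the whole gradient. For isotropic tensors it is the topological derivative for a circular inclusion, whose use as a separable model is studied in [6].

Fix a chart $f$ of $B$. Write $\mu=\mu_f$, $F=Df/\sqrt{\det Df}$ and $\hat\phi=\bar\phi/|\phi|$. At almost every $z\in\Omega_f$ define
$$Y(\nu)=\sigma F(I+N_\nu)(I-N_\nu)^{-1}F^T,\qquad\mathcal D_\mu=\{\nu\in\mathbb C\mid|\mu+\nu|\le k|1+\bar\mu\nu|\}.$$
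The set $\mathcal D_\mu$ contains $0$ and lies in $\{|\nu|\le2k/(1+k^2)\}$. It is the disk with centre and radius
$$c_\mu=-\frac{(1-k^2)\mu}{1-k^2|\mu|^2},\qquad r_\mu=\frac{k(1-|\mu|^2)}{1-k^2|\mu|^2}.$$
We call a measurable function $\nu$ on $\Omega_f$ *admissible* if $\nu\in\mathcal D_\mu$ a.e., and we then define $B_\nu$ by $B_\nu\circ f=Y(\nu)$.

**Lemma 4.2.** *a) The map $\nu\mapsto Y(\nu)$ takes $\mathcal D_\mu$ bijectively to $\hat{\mathcal G}$ and $\partial\mathcal D_\mu$ to $\mathcal G$. It satisfies $Y(0)=B\circ f$, $Y(-\mu)=\sigma I$ and*
$$m_B(f(z),Y(\nu))\det Df=8\sigma\operatorname{Re}(\nu\phi).\tag{4.1}$$

*b) The model is minimized over $\mathcal G$, and over $\hat{\mathcal G}$, at $\nu^+=c_\mu-r_\mu\hat\phi$. Furthermore*
$$\chi(B)=\frac{4\sigma}k\int_{\Omega_f}|\phi|\,\frac{(1-k^2)|\mu+k\hat\phi|^2+(1+k^2)(k^2-|\mu|^2)}{1-k^2|\mu|^2}.\tag{4.2}$$
*Hence $B$ is stationary if and only if $\mu=-k\hat\phi$ a.e. in $\Omega_f$, and every stationary design lies in $\mathrm G$.*

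*c) There is $C_0$ such that, for all $B\in\hat{\mathrm G}$, all admissible $\nu$ and all $t\in[0,1]$, we have $\chi(B)\le2C_0$ and*
$$\Big|J(B_{t\nu})-J(B)-8\sigma t\operatorname{Re}\int_{\Omega_f}\nu\phi\Big|\le C_0t^2.\tag{4.3}$$

*Proof.* a) For $|\nu|<1$, the tensors $Y(\nu)$ run exactly once through the positive tensors of determinant $\sigma^2$. Since $N_\nu^2=|\nu|^2I$, we have $Y(\nu)=\sigma AA^T/\det A$ with $A=Df(I+N_\nu)$. The linear map $A$ has Beltrami coefficient $(\mu+\nu)/(1+\mu\bar\nu)$. This proves the mapping properties. Next,
$$(B\circ f+Y(\nu))^{-1}=\frac1{2\sigma}F^{-T}(I-N_\nu)F^{-1}.\tag{4.4}$$
Thus $m_B=2\sigma\langle M_B,FN_\nu F^T\rangle$, and (4.1) follows from (3.1).

b) The linear function $\operatorname{Re}(\nu\phi)$ attains its minimum over the disk at $\nu^+$. The minimum is $\operatorname{Re}(c_\mu\phi)-r_\mu|\phi|$. Inserting $2k\operatorname{Re}(\mu\phi)=|\phi|\,(|\mu+k\hat\phi|^2-|\mu|^2-k^2)$ gives (4.2). The last assertion follows because $\phi\ne0$ a.e., by Theorem 3.3.

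c) The function $t\nu$ is admissible by convexity, and $Y(t\nu)-B\circ f=2\sigma tFN_\nu F^T+O(t^2)$ uniformly. Now apply (3.2). The gain is bounded because $M_B$ is bounded in $L^1$. ∎

By (4.4), the damped step $B_{t\nu^+}$ can be computed without a chart. This leads to the following variant of SGP, in which damping replaces the proximal term of [17].

**Algorithm 1.** Choose $B^0\in\hat{\mathrm G}$. For $j=0,1,\dots$:

1. For a.e. $x$, compute the global minimizer $Y^j(x)$ of $m_{B^j}(x,\cdot)$ over $\mathcal G$.
2. Define $B^j_t$ by $(B^j+B^j_t)^{-1}=(1-t)(2B^j)^{-1}+t(B^j+Y^j)^{-1}$.
3. Set $B^{j+1}=B^j_t$ for the largest $t\in\{1,\frac12,\frac14,\dots\}$ with $J(B^j_t)\le J(B^j)-\frac t2\chi(B^j)$.

### 4.2. Convergence theory

The main step is a Palais–Smale property.

**Theorem 4.3 (compactness).** *Let $B_n\in\hat{\mathrm G}$ and $\chi(B_n)\to0$. Then a subsequence converges strongly in $L^2(\Omega_D)$ to a stationary orientation field.*

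*Proof.* Choose charts $f_n$ and pass to a subsequence with $f_n\to f$. Let $B$ be the design with chart $f$. Then $\phi_n\to\phi$ in $L^1_{\rm loc}(\Omega_f)$ by Lemma 3.1, and $\phi\ne0$ a.e. by Theorem 3.3. By (4.2),
$$\int_{\Omega_{f_n}}|\phi_n|\,|\mu_n+k\hat\phi_n|^2\to0.$$
Along a further subsequence, $\mu_n\to-k\hat\phi$ a.e. in $\Omega_f$. Since $Df_n\rightharpoonup Df$, we can pass to the limit in $\bar\partial f_n=\mu_n\partial f_n$ and obtain $\mu:=\mu_f=-k\hat\phi$ in $\Omega_f$. Thus $B$ is stationary and lies in $\mathrm G$.

It remains to prove strong convergence. The difference $g_n=f_n-f$ satisfies
$$\bar\partial g_n=\mu_n\partial g_n+(\mu_n-\mu)\partial f.$$
For $\zeta\in C_c^\infty(\Omega_f)$ we have $\|\partial(\zeta g_n)\|_{L^2}=\|\bar\partial(\zeta g_n)\|_{L^2}$. Therefore
$$(1-k)\|\zeta\,\partial g_n\|_{L^2}\le\|\zeta(\mu_n-\mu)\partial f\|_{L^2}+C\|g_n\nabla\zeta\|_{L^2}\to0.$$
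Hence $Df_n\to Df$ in $L^2_{\rm loc}(\Omega_f)$. For $\psi\in C_c(\Omega_D)$ it follows that
$$\int B_n\psi=\sigma\int Df_nDf_n^T\,(\psi\circ f_n)\to\sigma\int Df\,Df^T\,(\psi\circ f)=\int B\psi.$$
So $B_n\rightharpoonup B$ in $L^2$. Since $\langle B_n,B_n\rangle\le\alpha^2+\beta^2=\langle B,B\rangle$ pointwise, the convergence is strong. ∎

**Theorem 4.4 (existence and well-posedness).**

*a) Problem (P) has a solution. Its solutions are exactly the minimizers of $J$ over $\hat{\mathrm G}$, and they are stationary.*

*b) Every minimizing sequence, in $\mathrm G$ or in $\hat{\mathrm G}$, has a subsequence which converges strongly in $L^2(\Omega_D)$ to a solution of (P).*

*Proof.* By (Q2) and Lemma 3.1 c), $J$ attains its minimum $J^*$ over $\hat{\mathrm G}$. Estimate (4.3) with $\nu=\nu^+$ gives
$$J(B_{t\nu^+})\le J(B)-t\chi(B)+C_0t^2.\tag{4.5}$$
Taking $t=\chi(B)/(2C_0)$ yields
$$\chi(B)^2\le4C_0\,(J(B)-J^*).$$
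So every minimizer over $\hat{\mathrm G}$ is stationary and hence lies in $\mathrm G$. This proves a). Along a minimizing sequence the gain tends to zero, and b) follows from Theorem 4.3 and Lemma 3.1 b). ∎

In particular, let $\mathrm G_n\subset\mathrm G$ be sets which approximate every orientation field in $L^2$, such as piecewise constant fields on refining meshes. Let $J^r$ be bounded on $\mathrm G$, as the filter term of [17] is, and let $\eta_n\to0$. Minimizers of $J+\eta_nJ^r$ over $\mathrm G_n$ form a minimizing sequence of (P). Their $L^2$-distance to the solution set therefore tends to zero.

**Theorem 4.5 (convergence of the algorithm).** *The iterates of Algorithm 1 satisfy*
$$\sum_j\chi(B^j)^2\le8C_0\,(J(B^0)-J^*).$$
*They are precompact in $L^2(\Omega_D)$, and every accumulation point is a stationary orientation field.*

*Proof.* If $\chi(B^j)=0$, then $Y^j=B^j$ and the sequence is constant from there on. Otherwise, by (4.5), every $t\le\chi(B^j)/(2C_0)$ passes the test in step 3. The accepted step is thus at least $\chi(B^j)/(4C_0)$, and $J$ decreases by at least $\chi(B^j)^2/(8C_0)$. Sum over $j$ and apply Theorem 4.3. ∎

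The iterates may contain composites, but these disappear in the limit although no grayness penalty is used.

### 4.3. Regularity of limit points

**Theorem 4.6.** *Every stationary design, and in particular every solution of (P), is real analytic on an open subset of $\Omega_D$ of full measure.*

*Proof.* Let $f$ be a chart and let $X$ be as in (3.3). Then $\mu=-k\hat\phi$, where $\phi$ is a quadratic function of $\nabla X$. Almost every $z_0\in\Omega_f$ is a Lebesgue point of $\nabla X$ and of $\det Df$ with $\phi(z_0)\ne0$. By (Q3) it suffices to prove analyticity of $B$ near $f(z_0)$ for each such point.

We work in a neighbourhood of $z_0$ on which $X$ is bounded. Let $A(z,r)$ be the integral of $\det Df$ over $\mathbb D(z,r)$. Let $\xi(z,r)$ be the mean of $\nabla X$ on this disk, and let $E(z,r)$ be the mean of $|\nabla X-\xi(z,r)|$.

*Step 1.* There is $C_K$ with the following property. For each $\theta\in(0,\frac12)$ there is $\varepsilon>0$ such that
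$$A(z,\theta r)\le C_K\theta^2A(z,r)\tag{4.6}$$
whenever the mean of $|\mu-\mu_0|$ on $\mathbb D(z,r)$ is at most $\varepsilon$ for some constant $\mu_0$ with $|\mu_0|\le k$.

To see this, compose with similarities so that $z=0$, $r=1$ and $f\in\mathcal F$. If $\mu=\mu_0$ on the unit disk, then $f(z)=g(z+\mu_0\bar z)$ there with $g$ holomorphic, and $\det Df=(1-|\mu_0|^2)|g'|^2$. The mean value inequality gives (4.6) with a constant depending only on $K$, which we call $C_K/2$. Now suppose that (4.6) fails for a sequence of maps with $\varepsilon\to0$. By (Q2), a subsequence converges to a map with constant Beltrami coefficient on the unit disk, and the integrals $A$ converge. This is a contradiction.

*Step 2.* On $\mathbb D(z,r)$ write $X$ as the sum of a harmonic map and the Newton potential of $1_{\mathbb D(z,r)}\Delta X$. By (3.3), the gradient of the potential has $L^1$-norm at most $CrA(z,r)$ on this disk. Interior estimates for the harmonic part give
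$$E(z,\theta r)\le C_1\theta E(z,r)+C_2\theta^{-2}A(z,r)/r,\tag{4.7}$$
with $C_1,C_2$ independent of $\theta$. Fix $\theta<\frac12$ with $C_1\theta\le\frac12$ and $C_K\theta\le\frac14$, and put
$$Q(z,r)=E(z,r)+4C_2\theta^{-2}A(z,r)/r.$$
Let $\Xi=\nabla X(z_0)$ and $\mu_0=-k\hat\phi(z_0)$. The coefficient $\mu$ is a bounded function of $\nabla X$ which is smooth near $\Xi$, so $|\mu-\mu_0|\le C|\nabla X-\Xi|$. By (4.6) and (4.7) there is $\delta>0$ such that
$$E(z,r)+|\xi(z,r)-\Xi|\le\delta\quad\Longrightarrow\quad Q(z,\theta r)\le\tfrac12Q(z,r).\tag{4.8}$$

*Step 3.* For a sufficiently small $r_0$, the inequality
$$|\xi(z,r_0)-\Xi|+3\theta^{-2}Q(z,r_0)<\delta$$
holds at $z=z_0$. By continuity it holds for all $z$ near $z_0$. Since $|\xi(z,\theta r)-\xi(z,r)|\le\theta^{-2}E(z,r)$, induction shows that (4.8) applies at all radii $\theta^jr_0$. Thus $Q(z,\theta^jr_0)\le2^{-j}Q(z,r_0)$. By Campanato's criterion $\nabla X$ is Hölder continuous near $z_0$. On a smaller neighbourhood $\phi\ne0$, and $\mu$ is Hölder continuous.

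*Step 4.* If $\mu\in C^{m,\gamma}$, then $\det Df$ is positive and of class $C^{m,\gamma}$ by (Q4). Then $X\in C^{m+2,\gamma}$ by (3.3), and hence $\mu\in C^{m+1,\gamma}$. So $(X,f)$ is a smooth solution near $z_0$ of
$$\Delta X+\omega^2\sigma^{-1}(\det Df)X=0,\qquad\bar\partial f+k\hat\phi\,\partial f=0.$$
With order two for $X$ and order one for $f$, the principal symbol of the linearization is block triangular. Its diagonal blocks belong to $\Delta$ and $\bar\partial-\mu\partial$. The system is therefore analytic and elliptic in the sense of Douglis and Nirenberg. Smooth solutions of such systems are real analytic [10]. As $f$ is a local diffeomorphism, (2.3) shows that $B$ is analytic near $f(z_0)$. ∎

### 4.4. Comparison with stationarity in the angle

A general purpose method applied to the rotation angle tests whether the derivative of $J$ with respect to that angle vanishes a.e. We call such $B\in\mathrm G$ *angle-critical*. Equivalently, $B$ commutes with $M_B$.

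In a chart this says that $\nu=0$ is a critical point of $\operatorname{Re}(\nu\phi)$ on the circle $\partial\mathcal D_\mu$. That is,
$$\mu=-k\,(s\circ f)\,\hat\phi\tag{4.9}$$
for a sign function $s:\Omega_D\to\{1,-1\}$. Where $s=1$ the orientation is the best one for the model, and where $s=-1$ it is the worst. The limit points of Algorithm 1 have $s\equiv1$.

**Proposition 4.7.** *Every measurable $s:\Omega_D\to\{1,-1\}$ is the sign function of an angle-critical design. The set of angle-critical designs is not precompact in $L^2$.*

*Proof.* Extend $s$ by zero, and let $\Theta(f)$ be the right-hand side of (4.9). All $\Omega_f$ lie in a fixed bounded set $O$. If $f_n\to f$, then $s\circ f_n\to s\circ f$ in $L^1(O)$. This is clear for continuous functions, and it extends to $s$ by approximation because $\det Df_n^{-1}$ is bounded in $L^q_{\rm loc}$.

By Lemma 3.1 and Theorem 3.3, $\Theta:\mathcal F\to L^2(O)$ is therefore continuous. By (Q1) and (Q2), $\mu_f\mapsto\Theta(f)$ is a continuous self-map of the closed convex set $\{|\mu|\le k1_O\}\subset L^2$ with precompact range. Schauder's theorem gives a solution of (4.9).

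Suppose that angle-critical designs $B_n$ with signs $s_n$ converge in $L^2$ to $B$. By Lemma 3.1 b), $B$ is angle-critical, with some sign $s$, and $m_{B_n}(\cdot,\sigma I)\to m_B(\cdot,\sigma I)$ in measure. By (4.1) with $\nu=-\mu$, these functions are nonzero a.e. and have signs $s_n$ and $s$. Hence $s_n\to s$ in measure. This is impossible for any subsequence if $s_n$ alternates on stripes of width $1/n$. ∎

## 5. Examples

### 5.1. Cloaking of a scatterer

Let $\Omega_P\ne\emptyset$. For an entire solution $v_I$ of the Helmholtz equation put
$$W(B;v_I)=\int_\Omega(B_\Omega-I)\nabla u_B\cdot\nabla v_I.$$
Up to constant factors, the extinction cross section is $\operatorname{Re}W(B;i\overline{u_I})$, and the far field in direction $\hat x$ is $W(B;e^{-i\omega\hat x\cdot x})$.

**Corollary 5.1.** *If $v_I\not\equiv0$, the objective $\operatorname{Re}W(\cdot\,;v_I)$ is of the form (P) and is regular. In particular, all results of Section 4 hold for the extinction of a coated absorbing particle, with no further hypothesis.*

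*Proof.* Choose a disk $\Omega_0$ as in Proposition 3.4 and $\zeta\in C_c^\infty(\Omega)$ with $\zeta=1$ on $\Omega_0$. Put $g=(\Delta+\omega^2)(\zeta v_I)$, which vanishes on $\Omega_0$. Testing (2.1) with $\zeta v_I$ gives $W(B;v_I)=\int u_Bg$, so we may take $T\psi=\int\psi g$.

Let $v$ be the total field of the incident wave $v_I$. The function $v-(1-\zeta)v_I$ is outgoing, and the operator in (2.1) maps it to $g$. It is therefore the adjoint state. So $p_B=v$ in $\Omega_0$. This function is not zero, by the first assertion of Proposition 3.4 applied to $v_I$. The second assertion gives $M_B\ne0$. ∎

The cloaking example of [17], with $(\alpha,\beta)=(\frac14,1)$, $B_P=(0.1+2i)^{-2}I$ and an annular design domain, is of this type.

Proposition 3.4 also covers the tracking objective $\int_{\partial\Omega_0}|u-u_D|^2$ if no relaxed design matches $u_D$ exactly. Indeed, $p_B=0$ in $\Omega_0$ implies $p_B\equiv0$ by uniqueness for the exterior Dirichlet problem, and then $u_B=u_D$ on $\partial\Omega_0$.

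### 5.2. Finitely many orientations

Let $\mathrm G_L\subset\mathrm G$ consist of the fields which use only the angles $\pi l/L$, $0\le l<L$, where $L\ge2$. In [17] such discrete materials are the nodes of a graph whose edges interpolate between them. We show that, with the right edges, the cyclic graph is an exact relaxation.

Put $b=\frac{\beta-\alpha}2$ and $\gamma_L=\frac{\alpha+\beta}2+b\cos\frac\pi L$. Let $\xi_l$ be the unit vector at angle $\pi(l+\frac12)/L$. In the frame $(\xi_l,\xi_l^\perp)$ define the quadratic edge
$$\mathcal E_l=\left\{\begin{pmatrix}\gamma_L&t\\t&(\sigma^2+t^2)/\gamma_L\end{pmatrix}\ \middle|\ |t|\le b\sin\frac\pi L\right\}.$$
It joins the nodes $l$ and $l+1$. Lamination with normal $\xi_l$ averages $1/Y_{11}$, $Y_{12}/Y_{11}$ and $\det Y/Y_{11}$ in this frame [3]. Hence $\mathcal E_l$ consists of simple laminates of its two end points.

**Theorem 5.2.** *A regular objective attains its minimum over the designs with values in $\mathcal E=\bigcup_l\mathcal E_l$. This minimum equals $\inf_{\mathrm G_L}J$, and*
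$$0\le\inf_{\mathrm G_L}J-\min_{\mathrm G}J\le CL^{-2}.$$

*Proof.* Let $\hat{\mathcal G}_L$ be the set of positive tensors with $\det Y=\sigma^2$ and $Y\xi_l\cdot\xi_l\le\gamma_L$ for all $l$. Write $Y=\sqrt{\sigma^2+|y|^2}\,I+N_y$ with $y\in\mathbb C$, so that
$$Y\xi_l\cdot\xi_l=\sqrt{\sigma^2+|y|^2}+\operatorname{Re}(y\bar\xi_l^{\,2}).$$
The nodes are $y=be^{2\pi il/L}$. In the sector between nodes $l$ and $l+1$, the $l$-th constraint is the strongest. Its left-hand side increases along rays, is less than $\gamma_L$ at $y=0$, and is at least $\gamma_L$ at $|y|=b$. Hence $\hat{\mathcal G}_L\subset\hat{\mathcal G}$, and the boundary of $\hat{\mathcal G}_L$ in the $y$-plane is $\mathcal E$.

In a chart the constraints read $\sigma|Df^T\xi_l|^2\le\gamma_L\det Df$. By (Q2) they are preserved under convergence in $\mathcal F$. So $J$ has a minimizer $B$ among the designs with values in $\hat{\mathcal G}_L$.

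Let $E\subset\Omega_f$ be the set on which $B\circ f$ has distance at least $\delta>0$ from $\mathcal E$. The variation $\nu=-t\hat\phi1_E$ is feasible for all small $t>0$, so (4.3) gives $\int_E|\phi|=0$. By Theorem 3.3, $E$ is a null set. Thus $B$ takes its values in $\mathcal E$, and $J(B)\le\inf_{\mathrm G_L}J$.

For the reverse inequality, approximate $B$ in $L^2$ by designs which take a constant value in $\mathcal E$ on each of finitely many squares and equal a node elsewhere. Replace each constant by increasingly fine layers of two nodes. By homogenization of laminates [3], the fluxes of weakly convergent states converge to the homogenized flux on each square. With the uniform bound of Lemma 2.4, the states converge weakly to the homogenized state, and the objective values converge. Hence $J(B)=\inf_{\mathrm G_L}J$.

Finally let $B^*$ solve (P). Since $\mathcal G$ is a circle, $B^*(x)$ is within $CL^{-2}$ of a convex combination of its two neighbouring nodes. Let $B_L(x)$ be the one of these nodes with the smaller value of $\langle M_{B^*}(x),\cdot\rangle$. Then $\int\langle M_{B^*},B_L-B^*\rangle\le CL^{-2}$ and $\|B_L-B^*\|_\infty\le C/L$. Now (3.2) gives the bound. ∎

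### 5.3. Prescribed far-field values

The next result is a bang-bang principle in the leading coefficient.

**Theorem 5.3.** *Let $\Omega_P\ne\emptyset$ and let $\hat x_1,\dots,\hat x_n$ be distinct directions. For every relaxed design there is an orientation field, real analytic on an open set of full measure, with exactly the same far-field values in these directions.*

*Hence the values attained by $\mathrm G$ form a compact subset of $\mathbb C^n$, and every lower semicontinuous function of these values has a minimizer in $\mathrm G$.*

*Proof.* Let $J_1,\dots,J_{2n}$ be the real and imaginary parts of the far-field values. Let $J_0$ be the real part of the far field in one further direction, and put $\mathbf J=(J_0,\dots,J_{2n})$. Distinct plane waves are linearly independent, so $\lambda\cdot\mathbf J$ is regular for every real vector $\lambda\ne0$ by Corollary 5.1.

By compactness of $\mathcal F$, some $B\in\hat{\mathrm G}$ minimizes $J_0$ subject to the given values of $J_1,\dots,J_{2n}$. We derive a multiplier rule by the usual fixed point argument, compare [7]. Fix a chart of $B$, and let $\phi^j$ belong to $J_j$. The set
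$$\mathcal C=\Big\{\Big(8\sigma\operatorname{Re}\int\nu\phi^j\Big)_{j=0}^{2n}\ \Big|\ \nu\text{ admissible}\Big\}$$
is convex and contains $0$.

Suppose that $0$ is an interior point. Interpolation on a simplex gives $\delta>0$ and an affine family of admissible functions $\nu_\xi$, $|\xi|\le\delta$, such that $\nu_\xi$ produces the point $\xi$. By (4.3), the continuous map
$$\xi\mapsto t^{-1}\big(\mathbf J(B_{t\nu_\xi})-\mathbf J(B)\big)$$
equals $\xi+O(t)$ uniformly. For small $t$ it takes the value $(-\delta/2,0,\dots,0)$ by Brouwer's theorem. This contradicts the choice of $B$.

So there is $\lambda\ne0$ with $\lambda\cdot\xi\ge0$ on $\mathcal C$. By Lemma 4.2, $B$ is stationary for $\lambda\cdot\mathbf J$ and lies in $\mathrm G$. Theorem 4.6 gives the regularity. The attained set is the continuous image of $\mathcal F$ and is therefore compact. ∎

### 5.4. Two incident waves

The proofs of Theorems 4.3 and 4.4 need $M_B\ne0$ only at the limit design. We now show that for two waves a composite with nonzero gradient can be a global minimizer.

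Take $\sigma=\omega=1$, $\Omega_P=\emptyset$, $\Omega=\mathbb D(0,2)$ and $\Omega_D=\mathbb D(0,\varepsilon)$. Let $u^j$ be the total field of the incident wave $e^{ix_j}$, $j=1,2$, and put
$$J(B)=-\sum_{j=1}^2\operatorname{Re}\int_{\Omega_D}(B-I)\nabla u^j\cdot\nabla e^{-ix_j}.$$
Then $J(I)=0$, and the gradient of $J$ at $B=I$ is $-I$.

**Theorem 5.4.** *For small $\varepsilon$, the isotropic polycrystal $B=I$ minimizes $J$ over $\hat{\mathrm G}$. There is a minimizing sequence in $\mathrm G$ with no subsequence converging in $L^2$.*

*Proof.* We use conformally transplanted test functions, in the manner of Hersch [8].

*Step 1.* For $B\in\hat{\mathrm G}$ let $h=(h_1,h_2)$ be the quasiconformal map with $Dh\,B_\Omega Dh^T=(\det Dh)I$ and $h(x)=x+O(1/x)$ at infinity. Its components satisfy $\operatorname{div}(B_\Omega\nabla h_j)=0$, and $h$ is holomorphic for $|x|>\varepsilon$. By the area theorem,
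$$|h'(x)-1|\le C\varepsilon^2|x|^{-2}\qquad\text{for }|x|\ge2\varepsilon.\tag{5.1}$$
Put $\kappa=\sup_{|x|\ge1/4}|h'-1|$. Let $\tilde h=x+\zeta(h-x)$, where $\zeta\in C_c^\infty(\mathbb D(0,1))$ equals $1$ on $\mathbb D(0,\frac12)$. Define
$$w_j=e^{i\tilde h_j},\qquad g_j=\operatorname{div}(B_\Omega\nabla w_j)+w_j,\qquad y_j=u^j-w_j,\qquad d=\|y_1\|_V+\|y_2\|_V.$$
Then $S(B)y_j=g_j$. Moreover $g_j=(1-\det Dh)w_j$ for $|x|<\frac12$, and $|g_j|\le C\kappa$ elsewhere.

Green's formula gives $J(B)=\sum_j\operatorname{Re}\int_\Omega u^j\bar g_j$. Since $\int_\Omega\det D\tilde h=|\Omega|$,
$$\sum_j\operatorname{Re}\int_\Omega w_j\bar g_j=-\int_\Omega\big(\operatorname{tr}(D\tilde h\,B_\Omega D\tilde h^T)-2\det D\tilde h\big)=-4\int_{|x|>1/2}|\bar\partial\tilde h|^2\ge-C\kappa^2.$$
Also $\operatorname{Re}\int y_j\bar g_j=\operatorname{Re}a(B;y_j,\bar y_j)$. With constants independent of $B$ and $\varepsilon$, we obtain
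$$J(B)\ge c\,d^2-C\big(\|y_1\|_{L^2}^2+\|y_2\|_{L^2}^2+\kappa^2\big).\tag{5.2}$$

*Step 2.* The function $H=\log|h'|$ is harmonic for $|x|>\varepsilon$ and is $O(|x|^{-2})$ at infinity. Let $\psi$ be a test function supported in $\{\sqrt\varepsilon<|x|<\frac12\}$. Testing $S(B)y_1=g_1$ with $\bar w_1\psi$ gives $|\int(1-e^{2H})\psi|\le Cd\|\psi\|_{H^1}$. By (5.1) and Cauchy's estimate, the factor $H/(1-e^{2H})$ is uniformly bounded and Lipschitz on this annulus. Hence
$$\Big|\int H\psi\Big|\le Cd\,\|\psi\|_{H^1}.\tag{5.3}$$
The mean value property, with a radial bump of radius $|x|/2$ around $x$, yields $|H(x)|\le Cd|x|^{-2}$ for $2\sqrt\varepsilon\le|x|\le\frac14$. The decay at infinity extends this bound to $|x|\ge\frac14$. If $d=0$, it follows that $\kappa=0$ and $J(B)\ge0$.

Now consider any sequence of designs with $\varepsilon\to0$ and $d>0$. Each limit $H_0$ of $H/d$ is harmonic in $\mathbb C\setminus\{0\}$ and bounded by $C|x|^{-2}$. So $H_0=\operatorname{Re}(\lambda x^{-2})$ for some $\lambda\in\mathbb C$. In the limit of (5.3) take $\psi=\eta|x|^2H_0$, where $\eta$ is a standard cut-off which equals $1$ for $\delta\le|x|\le\frac14$ and vanishes for $|x|\le\delta/2$. This gives
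$$|\lambda|^2|\log\delta|\le C|\lambda|\,|\log\delta|^{1/2}$$
for all small $\delta$, so $\lambda=0$.

Consequently $\kappa=o(d)$, and $g_j=o(d)$ uniformly away from the origin. Each weak limit $y$ of $y_j/d$ therefore satisfies $a(I;y,\psi)=0$ for all $\psi$ vanishing near the origin. Such functions are dense in $V$, so $y=0$ and $\|y_j\|_{L^2}=o(d)$. By (5.2), $J\ge0$ on $\hat{\mathrm G}$ for all small $\varepsilon$.

*Step 3.* Let $f_n\in\mathcal F$ be the piecewise affine shear with
$$Df_n=\begin{pmatrix}1&\pm(K^{1/2}-K^{-1/2})\\0&1\end{pmatrix}$$
on alternating horizontal stripes of width $1/n$. These maps are charts of orientation fields $B_n$, and they converge to the identity. Lemma 3.1 c), applied to each wave, gives $J(B_n)\to0$. The fields $B_n$ alternate between two fixed distinct tensors, so no subsequence converges in $L^2$. ∎

## 6. Concluding remarks

For one incident wave, orienting a lossless planar material is a well-posed problem. Neither minimizing sequences nor the iterates of Algorithm 1 develop microstructure, and their limit points are analytic outside a relatively closed null set. This describes the limit points asked about in [17] for the present variant of SGP. It also identifies an advantage of the global subproblem over stationarity in the angle, namely compactness.

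We have not shown that stationary designs are globally optimal. The state equation is solved exactly throughout, so artifacts caused by using one mesh for both state and design are not covered. The proof of Theorem 3.3 requires the design material to be lossless. For two or more waves, Theorem 5.4 rules out compactness in general, but it leaves open whether some minimizer is always an orientation field.
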